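# Data Mixing under Unknown Learning Curves: Oracle Optimality and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportions in which training data are drawn from several sources can change the test risk substantially. Existing theory finds the best proportions for given learning curves, while practical methods extrapolate the curves with a fitted scaling law. We determine what can be guaranteed when no form is assumed for the curves. In nonparametric series regression with $K$ overlapping sources and any number of groups, we compare the learner with an oracle that knows the regression functions and chooses the best mixture and monotone shrinkage. After adding the cost of estimating one mean per group to the oracle risk, the optimal worst-case ratio is of order $K$ with one round of sampling, $\sqrt{\log K}$ with two rounds, and $\sqrt{\log\log K}$ with three or more. When the oracle risk dominates $\log\log K$ times the added cost, three rounds bring the ratio arbitrarily close to one. We also attain the minimax rate under unknown group-specific smoothness, and extend the $\sqrt{\log\log K}$ bound to unknown covariate densities.

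## 1 Introduction

Training sets are often assembled from several sources, and the learner decides how much of a fixed budget to spend on each. Matching the test distribution is generally not optimal. A group of examples deserves more data when its test weight is large and its error is still falling quickly, so the best mixture depends on the *learning curve* of every group.

Recent theory makes this dependence explicit when the curves are given [16, 20]. In practice they are unknown, and one fits a scaling law to smaller or earlier training runs [12, 24]. Rolf et al. [20] ask when existing data can guide a later allocation, and support a pilot-based method by experiments. The corresponding theoretical question has, to our knowledge, remained open:

> *Can a learner match the best data mixture without knowing, or assuming a form for, the learning curves?*

Classical results suggest an obstacle. Honest $L^2$ confidence balls adapt only when the smoothness is known within a factor of two [19]. The same restriction governs sharp sequential estimation to an assigned risk [8]. In general, a learner cannot tell how large its error on a group is.

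We show that choosing a mixture is easier than estimating that error. A block of $m$ coefficients with squared norm $E$ takes about $m/E$ examples to learn, but only about $\sqrt m/E$ to detect. If an example costs $\lambda$, the block is worth learning when $E\ge\lambda m/E$. In that case about $\lambda^{-1/2}$ examples detect it, *whatever $m$ is*. This is also the number one would buy to estimate a single mean. Hence a pilot designed for the group means should reveal nearly everything that is worth learning. We formalize the question in series regression and answer it with matching bounds.

### 1.1 Contribution

- **Lower bounds.** The worst-case ratio to the oracle benchmark is at least of order $K$ for one round, $\sqrt{\log K}$ for two rounds, and $\sqrt{\log\log K}$ for fully sequential sampling (Theorem 1).
- **Two-round oracle inequality.** A pilot followed by a convex program attains the two-round bound. Its leading constant is arbitrarily close to one, and it needs no smoothness assumption (Theorem 2).
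- **Three rounds suffice.** One additional screening round attains the fully sequential bound (Theorem 3 and Corollary 1).
- **Unknown smoothness and covariate laws.** Two rounds attain the minimax rate over any fixed range of group-specific smoothness (Theorem 4). Logarithmically many rounds handle unknown covariate densities (Theorem 5).

**Relation to prior allocation results.** Adaptive allocation has been analyzed for means and linear models of known dimension with unknown variances [1, 18]. Locatelli et al. [15] allocate among matrices of unknown ranks, using adaptive confidence sets that exist in their model. Bull [3] obtains gains in nonparametric regression when fine-scale roughness is already visible at coarse scales. Our oracle inequalities require neither confidence sets nor such a condition. Unlike [1, 18], we use a known bound on the noise variance. Appendix A discusses further work and the origins of our tools.

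## 2 Problem setup

**Conventions.** Write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. We set $0/0=0$ and $x/0=\infty$ for $x>0$. Put
$$L_1=1+\log K,\qquad L_2=1+\log L_1\le L_1 .$$

**Sources and groups.** An example is a triple $(g,X,Y)$ with observed group $g\in[G]$. A draw from source $k\in[K]$ has group $g$ with probability $Q_{kg}$. Given the group, $(X,Y)$ has law $P_g$. The test weights $\pi_g>0$ sum to one. When $Q$ is the identity, groups are sampled directly, as in [16, 20].

With budget $n$, a probability vector $w$ on the sources gives the *allocation* $N_g=n\sum_kw_kQ_{kg}$. Allocations form a compact convex set $\mathcal N$. Drawing *according to* $N$ means drawing independently from a corresponding mixture, so that group $g$ has probability $N_g/n$. Let $U$ be the allocation of the uniform mixture, and suppose every $U_g>0$. Then
$$N_g\le KU_g\qquad\text{for all }N\in\mathcal N. \tag{1}$$

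**Assumption 1 (Known design).** The learner knows $Q$, $\pi$, the covariate law $\mu_g$ of each group, and an ordered orthonormal basis $(\varphi_{gi})_{i\ge1}$ of $L^2(\mu_g)$. A finite basis is padded with zeros.

For example, $\mu_g$ may be uniform on an unlabeled pool, with the eigenvectors of a kernel matrix as the basis. A *Haar design* has every $\mu_g$ uniform on $[0,1]$ with the Haar basis.

**Assumption 2 (Normalized labels).** $\mathbb E[Y^2\mid X,g]\le1$ almost surely.

Let $f_g=\mathbb E[Y\mid X,g]$ have coefficients $\theta_g=(\theta_{gi})_i$. For an example of group $g$, put $z_i=Y\varphi_{gi}(X)$. For every finitely supported $u$,
$$\mathbb E z_i=\theta_{gi},\qquad \mathbb E\langle u,z\rangle^2\le\|u\|^2. \tag{2}$$
By Jensen's inequality, (2) implies $\|\theta_g\|\le1$.

**Procedures and risk.** A *$T$-round procedure* chooses the sources for each round's draws using the earlier rounds and an independent random seed. It makes at most $n$ draws in total, and $T=\infty$ means fully sequential sampling. Its risk is
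$$\mathcal E_P(\widehat f)=\mathbb E\|\widehat f-f\|_\pi^2,\qquad \|f\|_\pi^2=\sum_g\pi_g\|f_g\|_{L^2(\mu_g)}^2 .$$
We use the same norm for coefficient arrays.

**Oracle benchmark.** The learning curve of group $g$ is
$$r_g(x)=\inf_{1\ge c_1\ge c_2\ge\dots\ge0}\ \sum_i\Big\{(1-c_i)^2\theta_{gi}^2+\frac{c_i^2}{x}\Big\}.$$
Define
$$\mathfrak R_n^\star=\inf_{N\in\mathcal N}\sum_g\pi_gr_g(N_g),\qquad 
\mathfrak R_n^0=\min_{N\in\mathcal N}\sum_g\frac{\pi_g}{1+N_g},\qquad 
\mathfrak R_n=\mathfrak R_n^\star+\mathfrak R_n^0 .$$
Both $h=r_g$ and $h(x)=1/(1+x)$ are nonincreasing and satisfy
$$h(\lambda x)\le h(x)/\lambda\qquad(0<\lambda\le1). \tag{3}$$
The *price of adaptation* is
$$\rho_T(K)=\sup_{n,\ \text{designs with }K\text{ sources}}\ \ \inf_{T\text{-round procedures}}\ \sup_P\ \frac{\mathcal E_P(\widehat f)}{\mathfrak R_n}.$$

**Reading the benchmark.** Draw $n$ examples according to $N$, and estimate $\theta_{gi}$ by $c_i/N_g$ times the sum of $z_i$ over group $g$. The sum defining $r_g(N_g)$ bounds the risk of this estimator. For labels in $\{-1,1\}$, it exceeds the exact risk by at most $1/n$. Monotone weights include truncation, ridge-type filters and Pinsker filters. Thus $\mathfrak R_n^\star$ describes the best mixture and filter for the true functions. Since it vanishes at $f=0$, we add $\mathfrak R_n^0$, the cost of estimating one mean per group.

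**Uniformity of constants.** The algorithms have an accuracy parameter $\eta\in(0,1/10]$. Unless stated otherwise, $C$ depends only on $\eta$ and may change between occurrences.

## 3 Price of adaptation and pilot estimation

### 3.1 Lower bound

**Theorem 1 (Lower bound).** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$ and $n\ge K^3$, and take the Haar design with $G=K$, $Q=I$ and $\pi_g=1/K$. Suppose that $1\le A\le B$ and that a $T$-round procedure satisfies*
$$\mathcal E_P(\widehat f)\le A\,\mathfrak R_n^\star+B\,\mathfrak R_n^0$$
*for every $P$ with labels in $\{-1,1\}$. Then:*

1. *$AB\ge cL_2$ for every $T\le\infty$;*
2. *$AB\ge cL_1$ if $T\le2$;*
3. *$B\ge cK$ if $T=1$.*

The proof, in Appendix B, hides a block of coefficients in a few groups, on which the oracle concentrates its budget. A sequential learner must search about $\log K$ scales in each group. A two-round learner must also keep the rate of false alarms polynomially small in $K$, because it cannot check them before committing.

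### 3.2 Pilot estimator

**Blocks and plans.** Divide the basis indices into consecutive blocks $I_j$ of sizes $m_j=\lceil\eta^{-2}(1+\eta)^j\rceil$, $j\ge0$. The block *energies* are $E_{gj}=\sum_{i\in I_j}\theta_{gi}^2$. A *plan* $(N,c)$ consists of an allocation and weights $c_{gj}\in[0,1]$. Its cost is
$$F_E(N,c)=\sum_{g,j}\pi_g\Big\{(1-c_{gj})^2E_{gj}+\frac{c_{gj}^2m_j}{N_g}\Big\}.$$
For fixed $N$, the best weights and the resulting cost are
$$c_{gj}=\frac{N_gE_{gj}}{m_j+N_gE_{gj}},\qquad \sum_{g,j}\pi_g\frac{m_jE_{gj}}{m_j+N_gE_{gj}}. \tag{4}$$
The latter is continuous and convex in $N$. An optimal plan therefore exists and solves a convex program.

**Pilot allocation.** For weights $a_g\ge1$, let $t\in\mathcal N$ attain
$$V(a)=\min_{N\in\mathcal N}\sum_g\frac{\pi_ga_g}{1+N_g}.$$
Thus $V(1)=\mathfrak R_n^0$. The derivative at $t$ toward any $N\in\mathcal N$ is nonnegative, which gives
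$$\sum_g\pi_ga_g\frac{1+N_g}{(1+t_g)^2}\le V(a). \tag{5}$$
This inequality relates the pilot to every allocation at once, including the oracle's. The *pilot with weights $a$* consists of $2n_0$ draws according to $(t+U)/2$, where $n_0=\lfloor\eta n/4\rfloor$. Put $\tau_g=1+(t_g+U_g)/2$.

**A cautious energy estimate.** Fix a group $g$, a block $I_j$ of size $m$, and an integer $3\le b\le\lceil\log_2m\rceil$. Let $q=(\tau_g-1)/n$ be the pilot probability of the group, and let $s=n_0q$. If $m>s^2$, set $\widehat E=0$.

Otherwise $b\le\sqrt m\le s\le n_0$, since $m\ge100$. Associate with each pilot draw the vector $Z=q^{-1}(z_i)_{i\in I_j}$ if its group is $g$, and $Z=0$ otherwise. Let $v$ be the average of $Z$ over the first $n_0$ draws. From the other draws form $b$ disjoint batches of size $\lfloor n_0/b\rfloor$, and let $M$ be a median of the batch averages of $\langle v,Z\rangle$. Set
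$$\widehat E=\Big(M-6\sigma-\frac{\sqrt m}{s}\Big)_+,\qquad \sigma^2=\frac{2b\|v\|^2}{s}. \tag{6}$$

> **Algorithm 1: Pilot and commit**
>
> 1. **Input:** weights $a$, by default $a\equiv1$. Draw the pilot with these weights.
> 2. Compute every $\widehat E_{gj}$ with $b_j=\lceil\log_2m_j\rceil$ batches.
> 3. Find a plan $(\widehat N,\widehat c)$ minimizing $F_{\widehat E}$, with weights as in (4).
> 4. Draw $n_1=n-4n_0$ new examples according to $\widehat N$. Let $\widehat\theta_{gi}$ be the sum of $z_i$ over those in group $g$, divided by $n_1\widehat N_g/n$.
> 5. **Return:** $\widehat f_g=\sum_j\widehat c_{gj}\sum_{i\in I_j}\widehat\theta_{gi}\varphi_{gi}$.

The algorithm solves two convex programs on the simplex and uses at most $Cn^2$ basis functions per group.

**Theorem 2 (Two-round oracle inequality).** *Under Assumptions 1–2, for all $n,K,G$ and $P$, Algorithm 1 with $a\equiv1$ satisfies*
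$$\mathcal E_P(\widehat f)\le(1+12\eta)\,\mathfrak R_n^\star+C\sqrt{L_1\,\mathfrak R_n\,\mathfrak R_n^0}.$$

**Why undetected energy costs little.** The pilot can miss energy of order $\sqrt{m_j\log m_j}/\tau_g$ in block $j$, and these amounts do not have a small sum. However, missing a block increases the regret only if the oracle learns it. Inequality (5) controls the sum over those blocks. Appendix C gives the proof.

## 4 Screening in three rounds

The factor $L_1$ in Theorem 2 is the cost of avoiding false alarms. A preliminary round can tolerate many more of them, because an alarm then triggers only a larger pilot.

> **Algorithm 2: Screen, pilot and commit**
>
> 1. Draw a pilot with $a\equiv1$, and write $\widetilde\tau_g$ for its values of $\tau_g$.
> 2. Call block $j$ *intermediate* if $L_1^6\le m_j\le K^6$. For these blocks, compute energy estimates $\widetilde E_{gj}$ with $\widetilde b=\max(3,\lceil2\log_2L_1\rceil)$ batches.
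> 3. *Flag* group $g$ if $\widetilde E_{gj}>2\sqrt{m_j}/\widetilde\tau_g$ for some intermediate block. Set $a_g=L_1$ for flagged groups and $a_g=1$ otherwise.
> 4. **Return:** the output of Algorithm 1, run with these weights on new draws.

**Theorem 3 (Three-round oracle inequality).** *Under Assumptions 1–2, for all $n,K,G$ and $P$, Algorithm 2 satisfies*
$$\mathcal E_P(\widehat f)\le(1+12\eta)\,\mathfrak R_n^\star+C\sqrt{L_2\,\mathfrak R_n\,\mathfrak R_n^0}.$$

**Corollary 1 (Price of adaptation).** *For all sufficiently large $K$, with absolute implied constants,*
$$\rho_1(K)\asymp K,\qquad \rho_2(K)\asymp\sqrt{\log K},\qquad \rho_T(K)\asymp\sqrt{\log\log K}\quad(3\le T\le\infty).$$

Theorem 3 also gives $\mathcal E_P(\widehat f)\le(1+13\eta)\mathfrak R_n^\star+CL_2\mathfrak R_n^0$, and Theorem 1 shows that the factor $L_2$ in this remainder is necessary. If $\mathfrak R_n^\star/(L_2\mathfrak R_n^0)\to\infty$, the ratio to $\mathfrak R_n^\star$ itself can therefore be made arbitrarily close to one.

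## 5 Unknown smoothness and covariate laws

**Group-specific smoothness.** Fix $0<\beta_-\le\beta_+<\infty$. For $\beta_g\in[\beta_-,\beta_+]$, let $\mathcal P_\beta$ contain the laws satisfying Assumption 2 and $\sum_ii^{2\beta_g}\theta_{gi}^2\le1$ for every $g$. Define
$$\mathfrak M_n=\min_{N\in\mathcal N}\sum_g\pi_g(1+N_g)^{-\alpha_g},\qquad \alpha_g=\frac{2\beta_g}{2\beta_g+1}.$$

**Theorem 4 (Adaptive minimax rate).** *Under Assumption 1, suppose $\min_gU_g\ge L_1^{2\beta_++1}$. Then Algorithm 1 with $\eta=1/10$ satisfies $\sup_{P\in\mathcal P_\beta}\mathcal E_P(\widehat f)\le C\mathfrak M_n$. Conversely, in every Haar design, every sequential procedure has $\sup_{P\in\mathcal P_\beta}\mathcal E_P(\widehat f)\ge c\mathfrak M_n$, even if it knows $\beta$. The constants depend only on $\beta_-$ and $\beta_+$.*

The algorithm uses no information about $\beta$, and no condition such as $\beta_+\le2\beta_-$ is needed. The lower bound uses one Assouad hypercube per group, each at its own resolution, as Seo and Kim [21] do for a fixed mixture. Here the sample sizes may also depend on the data.

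**Unknown covariate densities.** Now let $\mu_g$ be only a known reference law. Suppose that the covariates have an unknown density $p_g\in[1/\kappa,\kappa]$ with respect to $\mu_g$, where $\kappa\ge1$ is known. We still define the coefficients, risk and benchmark through $\mu_g$. Measuring the risk under the true covariate laws changes it by a factor of at most $\kappa$.

**Theorem 5 (Unknown covariate laws).** *In this model, under Assumption 2, a procedure with $O_\kappa(1+\log n)$ rounds satisfies*
$$\mathcal E_P(\widehat f)\le C_\kappa\Psi_n,\qquad \Psi_n:=\mathfrak R_n+\sqrt{L_2\,\mathfrak R_n\,\mathfrak R_n^0}.$$

The densities need no smoothness, and no unlabeled sample is used. The resulting ratio $O_\kappa(\sqrt{L_2})$ has the optimal order in $K$ by Theorem 1. Appendix D proves both theorems.

## 6 Discussion

In series regression, the best data mixture can be learned without a scaling law. Three rounds attain the same worst-case order as fully sequential sampling, and the price does not grow with the budget or the number of groups.

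In our model, sources help one another through shared groups, but distinct groups share no parameters. The benchmark also uses an ordered basis and a known variance bound. We do not treat sparse or learned representations, where detecting a signal may be as costly as learning it. The smallest number of rounds needed in Theorem 5 remains open.

# Appendix

## A Extended related work

**Mixing laws and sequential design.** The works [7, 23] study how mixing laws arise in structured models. Sequential designs for smoothing a single curve are studied in [5]. Our bounds concern the choice of a mixture from data and are uniform over the regression functions.

**Detection and estimation.** The gap between detecting and estimating a dense signal is classical [2, 10]. Kong and Valiant [14] use it to estimate achievable accuracy from too few examples to learn. An iterated logarithm is the known price of testing across scales [22], and our sequential lower bound uses the same mixture over scales. Screening before refining is the principle of distilled sensing [9].

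**Other tools.** Lemma C.1 is the standard comparison between blockwise and monotone weights [4]. The estimate (6) uses the median of means [17]. Inequality (5) is an equivalence condition from optimal design [13]. The iteration behind Theorem 5 follows the pattern of gradient steps with coarsening or thresholding [6, 11].

## B Lower bound

### B.1 Submodel for lower bound

Consider a Haar design with labels in $\{-1,1\}$. For $m$ a power of two, the functions $\varphi_{m+1},\dots,\varphi_{2m}$ have disjoint supports and absolute value $\sqrt m$ on them. A group is *null* if $f_g=0$. It has *type* $(m,E)$, where $E\le1$, if
$$f_g=\sqrt{E/m}\sum_{i=m+1}^{2m}\omega_i\varphi_i$$
with independent uniform signs $\omega_i$. Then $|f_g|=\sqrt E$ almost everywhere and $r_g(x)\le2m/x$. All priors below are independent across groups.

Generate an infinite stream of examples for each group in advance. A draw from a source selects a group and reveals the next unread entry of its stream. Fix $g$, and let $\nu_g$ be the number of its entries that are read. Let $\mathcal F_H$ be generated by its first $\lfloor H\rfloor$ entries, the procedure's seed, the randomness that selects groups, and all other streams. Then $\{\nu_g\le H\}\in\mathcal F_H$, and on this event the output is $\mathcal F_H$-measurable. Write $\mathbb P_0$ and $\mathbb P_m$ for the laws of the experiment given that $g$ is null or has type $(m,E)$.

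### B.2 Auxiliary lemma

**Lemma B.1.** *For every procedure and every $H>0$,*
$$\mathbb E_m\|\widehat f_g-f_g\|^2\ge E\Big\{\mathbb P_m(\nu_g\le H)-\frac{2HE}{m}\Big\}. \tag{7}$$
*The likelihood ratios $\ell_m=d\mathbb P_m/d\mathbb P_0$ on $\mathcal F_H$ satisfy*
$$\mathbb E_0\ell_m^2\le\exp\Big(\frac{H^2E^2}{2m}\Big),\qquad \mathbb E_0\ell_m\ell_{m'}=1\quad(m\ne m'). \tag{8}$$

*Proof.* Put $\bar\omega_i=\mathbb E_m[\omega_i\mid\mathcal F_H]$. On $\{\nu_g\le H\}$, the conditional risk is at least the posterior variance $E-(E/m)\sum_i\bar\omega_i^2$. Pinsker's inequality and independence of the signs give, in terms of mutual information,
$$\sum_i\mathbb E_m\bar\omega_i^2\le2\sum_iI(\omega_i;\mathcal F_H)\le2I(\omega;\mathcal F_H).$$
Given the signs, one example has likelihood ratio $1+Yf_g(X)$ against the null. Its Kullback–Leibler divergence is at most its $\chi^2$ divergence, which equals $E$. Hence $I(\omega;\mathcal F_H)\le HE$, proving (7).

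For independent functions $f,f'$ of the two types, $\mathbb E_0\ell_m\ell_{m'}=\mathbb E(1+\langle f,f'\rangle)^{\lfloor H\rfloor}$. The inner product vanishes if $m\ne m'$. If $m=m'$, the expectation is at most $\cosh(HE/m)^m\le\exp(H^2E^2/(2m))$. ∎

### B.3 Proof of Theorem 1

Put $s=n/K\ge K^2$ and $H=8s$, and let $1\le\gamma\le\sqrt{L_1}$. Below, $o(1)$ is uniform as $K\to\infty$.

Let $\mathcal J$ be a set of $J$ powers of two in $[K,K^2]$. Each group has type $(m,E_m)$ with probability $\gamma/(J\sqrt m)$ for each $m\in\mathcal J$, and is null otherwise. The null probability is at least $1-\gamma/\sqrt K\ge1/2$. The energies chosen below are at most one because $s\ge K^2$.

Let $m(g)$ be the realized size, with $m(g)=0$ for a null group. Then $\mathbb E\sqrt{m(g)}=\gamma$ and $\mathbb E\,m(g)\le\gamma K$. Allocating in proportion to $\sqrt{m(g)}$ gives
$$\mathbb E\,\mathfrak R_n^\star\le\frac2s\,\mathbb E\Big(\frac1K\sum_g\sqrt{m(g)}\Big)^2\le\frac{2(\gamma^2+\gamma)}s\le\frac{4\gamma^2}s .$$
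Since $\mathfrak R_n^0\le1/s$, the hypothesis bounds the prior-average risk by
$$(4A\gamma^2+B)/s. \tag{9}$$

At least half of the groups have $\mathbb E\nu_g\le2s$. Fix such a group. It satisfies $\mathbb E_0\nu_g\le4s$. We bound its prior-average risk $R_g$ from below in each case.

*Sequential procedures.* Let $\mathcal J$ contain all powers of two in $[K,K^2]$, so $J\asymp\log K$. Put $E_m=\sqrt{m\log J}/H$. By (8), the average of the $\ell_m$ has variance at most $J^{-1/2}$ under $\mathbb P_0$. Markov's inequality gives $\mathbb P_0(\nu_g\le H)\ge1/2$, so
$$\frac1J\sum_{m\in\mathcal J}\mathbb P_m(\nu_g\le H)\ge\frac12-J^{-1/4}.$$
Also $2HE_m/m=o(1)$. Averaging (7) over the prior yields $R_g\ge(\tfrac12-o(1))\gamma\sqrt{\log J}/H$.

*Two rounds.* Take $\mathcal J=\{m\}$ with $K\le m<2K$. Put $x=\frac14\log m$, $E_m=\sqrt{mx}/H$ and $H'=m/(16E_m)$. The first-round count $\nu_g'\le\nu_g$ depends only on the seed, so $\mathbb P_m(\nu_g'>H)\le1/4$.

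Since $Q=I$, the final count is determined after the first round. Hence the event $\Omega=\{\nu_g'\le H,\ \nu_g>H'\}$ belongs to $\mathcal F_H$. We have $\mathbb P_0(\Omega)\le4s/H'=8\sqrt{x/m}$. By (8) and Cauchy–Schwarz,
$$\mathbb P_m(\Omega)^2\le m^{1/8}\cdot8\sqrt{x/m}=o(1).$$
Applying (7) at $H'$ gives $R_g\ge(\tfrac34-\tfrac18-o(1))\gamma\sqrt x/H$.

*One round.* Take $\gamma=1$, $\mathcal J=\{m\}$ with $K^2/2<m\le K^2$, and $E_m=m/(8H)$. Now $\nu_g$ depends only on the seed, so $\mathbb P_m(\nu_g\le H)\ge3/4$. Then (7) gives $R_g\ge\sqrt m/(16H)$.

Summing over these groups and comparing with (9) proves the third claim. For the first two we may assume $B\le L_1$, since otherwise they are immediate. Take $\gamma=\sqrt{B/A}$. The comparison gives $5B\ge c\sqrt{BL/A}$, with $L=L_2$ and $L=L_1$ respectively. Hence $AB\ge c^2L/25$. ∎

## C Pilot estimators

### C.1 Standing notation

Let $(N^\star,c^\star)$ minimize $F_E$, with weights as in (4). Write its value as
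$$F^\star=\sum_g\pi_gF_g^\star,\qquad F_g^\star=\sum_j\frac{m_jE_{gj}}{m_j+N_g^\star E_{gj}}.$$
Define
$$D(N,c)=\sum_{g,j}\pi_g\frac{c_{gj}m_j}{N_g},\qquad \Delta_{gj}=\big((1-\eta)E_{gj}-\widehat E_{gj}\big)_+,\qquad \overline V=\mathbb EV(a).$$
By (4), $D(N^\star,c^\star)\le F^\star$. Also $\overline V\ge\mathfrak R_n^0$, with equality for Algorithm 1.

The block sizes satisfy $m_{j+1}\le(1+2\eta)m_j$ and, for $x>0$,
$$\sum_{m_j\le x}\sqrt{m_j}\le C\sqrt x,\qquad \sum_{m_j\ge x}m_j^{-1/2}\le Cx^{-1/2}. \tag{10}$$
The arguments in this appendix use the law of the examples only through (2).

### C.2 Auxiliary lemmas

**Lemma C.1 (Block oracle).** $F^\star\le\dfrac{1+2\eta}{1-\eta}\,\mathfrak R_n^\star+C\mathfrak R_n^0$.

*Proof.* Consider one group with sample size $x$. Given monotone weights, use on each block the weight of its first index. The bias does not increase. For $j\ge1$, the new variance on $I_j$ is at most $1+2\eta$ times the old variance on $I_{j-1}$. Block $I_0$ has variance at most $m_0/x$. If $x<1$, use zero weights instead, at cost at most one. In either case the best blockwise cost is at most $(1+2\eta)r_g(x)+2m_0/(1+x)$.

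Apply this at the allocation $(1-\eta)N+\eta t$, where $t$ attains $\mathfrak R_n^0$. Use (3) and take the infimum over $N$. ∎

**Lemma C.2 (Energy estimate).** *For a block of size $m$ and energy $E$ in group $g$, the estimate with $b$ batches satisfies*
$$\mathbb E(\widehat E-E)_+\le\eta E+C\,2^{-b}\frac{\sqrt m}{\tau_g},\qquad 
\mathbb E\big((1-\eta)E-\widehat E\big)_+\le C\frac{\sqrt{bm}}{\tau_g}.$$

*Proof.* We have $1+s\ge\max(1,\eta nq/4)\ge\eta\tau_g/8$. If $m>s^2$, then $\widehat E=0$ and $E\le1\le2\sqrt m/(1+s)$, so both claims hold. Otherwise $s\ge1$, and it suffices to prove them with $s$ in place of $\tau_g$.

Let $\theta$ be the coefficient vector of the block, and put $W=\langle v-\theta,\theta\rangle$. By (2), $\mathbb EZ=\theta$ and $\mathbb E\langle u,Z\rangle^2\le\|u\|^2/q$. Therefore
$$\mathbb EW^2\le\frac Es,\qquad \mathbb E\sigma^2\le\frac{2b}s\Big(E+\frac ms\Big). \tag{11}$$
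Given $v$, the batch averages are independent, with mean $E+W$ and variance at most $\sigma^2$. Put $\xi=|M-E-W|$. If $\xi>y\sigma$, at least half of the averages deviate by more than $y\sigma$. Chebyshev's inequality and a union bound over subsets give $\mathbb P(\xi>y\sigma\mid v)\le(2/y)^b$ for $y\ge2$. Since $b\ge3$, integration yields
$$\mathbb E[(\xi-6\sigma)_+\mid v]\le6\cdot3^{-b}\sigma,\qquad \mathbb E[\xi^2\mid v]\le12\sigma^2. \tag{12}$$

For the first claim,
$$(\widehat E-E)_+\le(\xi-6\sigma)_++(W-\sqrt m/s)_+ .$$
We use the inequality $(y-x)_+\le y_+^2/(4x)$, valid for $x>0$. It bounds the mean of the second term by $E/(4\sqrt m)\le\eta E/4$. By (11) and (12), the first term has mean at most
$$C2^{-b}\big(\sqrt{E/s}+\sqrt m/s\big)\le\eta E/2+C2^{-b}\sqrt m/s .$$

For the second claim, $E-\widehat E\le|W|+\xi+6\sigma+\sqrt m/s$. Thus $\mathbb E(E-\widehat E)_+^2\le C(bE/s+bm/s^2)$. The same inequality with $x=\eta E+\sqrt{bm}/s$ gives
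$$\mathbb E\big((1-\eta)E-\widehat E\big)_+\le\frac{\sqrt{bm}}s+\frac{C(bE/s+bm/s^2)}{x}\le C\,\frac{b+\sqrt{bm}}s .$$
Finally, $b\le m$. ∎

**Lemma C.3 (Pilot inequality).** *For all weights $a$ and every plan with $D=D(N,c)<\infty$,*
$$\sum_{g,j}\pi_gc_{gj}\frac{\sqrt{a_gm_j}}{\tau_g}\le C\sqrt{D\,V(a)}.$$

*Proof.* Put $S_g=\sum_jm_jc_{gj}$, and omit groups with $S_g=0$. Splitting the sum at $m_j=S_g$ and using (10),
$$\sum_jc_{gj}\sqrt{m_j}\le\sum_{m_j\le S_g}\sqrt{m_j}+S_g^{-1/2}\sum_jm_jc_{gj}\le C\sqrt{S_g}.$$
By Cauchy–Schwarz, the bound $\tau_g\ge(1+t_g)/2$, and (5),
$$\sum_g\pi_g\frac{\sqrt{a_gS_g}}{\tau_g}\le\Big(\sum_g\pi_g\frac{S_g}{N_g}\Big)^{1/2}\Big(\sum_g\pi_g\frac{a_gN_g}{\tau_g^2}\Big)^{1/2}\le2\sqrt{D\,V(a)}.\qquad∎$$

**Lemma C.4 (Cost of screening).** *Algorithm 2 has* $\overline V\le\min\{L_1\mathfrak R_n^0,\ C\mathfrak R_n^0+2F^\star/L_1\}$.

*Proof.* The first bound follows from $a_g\le L_1$. For the second, evaluate the objective defining $V(a)$ at the midpoint of $N^\star$ and the screening allocation. This gives
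$$V(a)\le\sum_g\frac{2\pi_ga_g}{\widetilde\tau_g+N_g^\star}.$$
Call $g$ *heavy* if $E_{gj}>L_1^2/\widetilde\tau_g$ for some intermediate block. Since that block has $m_j\ge L_1^2$,
$$F_g^\star\ge\frac1{1/E_{gj}+N_g^\star/m_j}\ge\frac{L_1^2}{\widetilde\tau_g+N_g^\star}.$$
Heavy groups therefore contribute at most $2F^\star/L_1$.

In any other group, every intermediate block has $E_{gj}\le L_1^2/\widetilde\tau_g\le\sqrt{m_j}/\widetilde\tau_g$. Markov's inequality and Lemma C.2 give
$$\mathbb P\big(\widetilde E_{gj}>2\sqrt{m_j}/\widetilde\tau_g\big)\le L_1^2m_j^{-1/2}+CL_1^{-2}.$$
There are at most $CL_1$ intermediate blocks, all with $m_j\ge L_1^6$. By (10), the group is flagged with probability at most $C/L_1$, so $\mathbb Ea_g\le C$. These groups contribute at most $C\sum_g\pi_g/\widetilde\tau_g\le C\mathfrak R_n^0$ in expectation. ∎

**Lemma C.5 (Aggregate errors).** *Let $L=L_1$ for Algorithm 1 and $L=L_2$ for Algorithm 2. Every deterministic plan with $D=D(N,c)<\infty$ satisfies*
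$$\mathbb E\sum_{g,j}\pi_g(1-c_{gj})^2(\widehat E_{gj}-E_{gj})_+\le\eta F_E(N,c)+C\overline V, \tag{13}$$
$$2\,\mathbb E\sum_{g,j}\pi_gc_{gj}\Delta_{gj}\le\eta D+C\sqrt{LD\overline V}. \tag{14}$$

*Proof.* Apply Lemma C.2 conditionally on the screening round, if there is one. We have $\sum_j2^{-b_j}\sqrt{m_j}\le\sum_jm_j^{-1/2}\le C$ and $\sum_g\pi_g/\tau_g\le2V(a)$. This proves (13).

The conditional mean of $2\Delta_{gj}$ is at most $C_1\sqrt{b_jm_j}/\tau_g$, where $C_1$ depends only on $\eta$. Choose $M_\eta$ so that $2C_1m_j^{2/3}\sqrt{b_j}\le\eta m_j$ whenever $m_j>M_\eta$. If $m_j>\max(K^6,M_\eta)$, then (1) gives
$$1/\tau_g\le2K/N_g\le2m_j^{1/6}/N_g .$$
These blocks contribute at most $\eta D$ to (14). All remaining blocks have $b_j\le CL_1$, so Lemma C.3 proves (14) for Algorithm 1.

For Algorithm 2, a remaining block has $b_j\le CL_2$ unless it is intermediate. An intermediate block of a flagged group has $b_j\le Ca_g$. In both cases $b_j\le CL_2a_g$. By Lemma C.3 and Jensen's inequality, these blocks contribute at most $C(L_2D\overline V)^{1/2}$.

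Finally, an intermediate block of an unflagged group satisfies
$$\Delta_{gj}\le(1-\eta)E_{gj}\le\big((1-\eta)E_{gj}-\widetilde E_{gj}\big)_++2\sqrt{m_j}/\widetilde\tau_g .$$
By Lemma C.2, the right side has unconditional mean at most $C\sqrt{L_2m_j}/\widetilde\tau_g$. Lemma C.3 with $a\equiv1$ bounds this contribution by $C(L_2D\mathfrak R_n^0)^{1/2}$, and $\mathfrak R_n^0\le\overline V$. ∎

### C.3 Proofs of Theorems 2 and 3

Let $\widehat F=F_E(\widehat N,\widehat c)$. Given the pilots, each $\widehat\theta_{gi}$ with $\widehat N_g>0$ is unbiased, with variance at most $n/(n_1\widehat N_g)$. Groups with $\widehat N_g=0$ have zero weights. Since $n_1\ge(1-\eta)n$,
$$\mathcal E_P(\widehat f)\le\mathbb E\widehat F/(1-\eta). \tag{15}$$

Put $x_{gj}=(1-\widehat c_{gj})^2$ and $y_{gj}=(1-c_{gj}^\star)^2$. The cost is affine in the energies, and the chosen plan minimizes $F_{\widehat E}$. Hence
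$$\widehat F-F^\star\le\sum_{g,j}\pi_g(E_{gj}-\widehat E_{gj})(x_{gj}-y_{gj}).$$
Drop the indices. If $\widehat E\ge E$, the product is at most $(\widehat E-E)y$. If $\widehat E<E$, use $x-y\le x(1-y)$, $1-y\le2c^\star$ and $E-\widehat E\le\eta E+\Delta$. The product is then at most $\eta Ex+2c^\star\Delta$. Since $\sum\pi Ex\le\widehat F<\infty$,
$$(1-\eta)\widehat F\le F^\star+\sum_{g,j}\pi_gy_{gj}(\widehat E_{gj}-E_{gj})_++2\sum_{g,j}\pi_gc_{gj}^\star\Delta_{gj}.$$
Lemma C.5 for the plan $(N^\star,c^\star)$ gives
$$(1-\eta)\,\mathbb E\widehat F\le(1+2\eta)F^\star+C\overline V+C\sqrt{LF^\star\overline V}.$$

The last two terms are at most
$$\eta F^\star+C\mathfrak R_n^0+C\sqrt{LF^\star\mathfrak R_n^0}.$$
For Algorithm 1 this holds because $\overline V=\mathfrak R_n^0$. For Algorithm 2, the second bound of Lemma C.4 gives it with $C(1/L_1+\sqrt{L_2/L_1})$ in place of $\eta$. This coefficient is at most $\eta$ once $L_1$ exceeds a constant depending on $\eta$. For smaller $L_1$, use the first bound of that lemma.

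Combine this with (15) and Lemma C.1, noting that $F^\star\le C\mathfrak R_n$ and $\mathfrak R_n^0\le\sqrt{\mathfrak R_n\mathfrak R_n^0}$. The coefficient of $\mathfrak R_n^\star$ is $(1+2\eta)(1+3\eta)/(1-\eta)^3$, which is at most $1+12\eta$ for $\eta\le1/10$. ∎

### C.4 Proof of Corollary 1

The lower bounds follow from Theorem 1 with $A=B$. Theorems 2 and 3 with $\eta=1/10$ give the upper bounds for $T\ge2$.

For $T=1$, apply Theorem 2 to the design whose only source is the uniform mixture. All draws can then be made in one round. By (1) and (3), the benchmark of this design is at most $K\mathfrak R_n$. ∎

## D Unknown smoothness and covariate laws

### D.1 Proof of Theorem 4

Let $N^\circ$ attain $\mathfrak M_n$, and put $x_g=1+N_g^\circ$.

*Upper bound.* For $x\ge1$, truncation at $\lceil x^{1-\alpha_g}\rceil$ gives $r_g(x)\le3x^{-\alpha_g}$. Also $r_g\le1$, so $\mathfrak R_n^\star\le6\mathfrak M_n$. At the allocation $N=(N^\circ+U)/2$,
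$$1+N_g\ge\tfrac12x_g^{\alpha_g}U_g^{1-\alpha_g}\ge\tfrac12L_1x_g^{\alpha_g}.$$
Hence $L_1\mathfrak R_n^0\le2\mathfrak M_n$, and Theorem 2 gives the claim.

*Lower bound.* Let $\alpha_-=2\beta_-/(2\beta_-+1)$. As in (5), first-order optimality of $N^\circ$ gives
$$\sum_g\pi_gx_g^{-\alpha_g}\frac{N_g}{x_g}\le\frac{\mathfrak M_n}{\alpha_-}\qquad(N\in\mathcal N). \tag{16}$$
Put $h=4/\alpha_-$ and $\delta_0=\min\{4^{-\beta_+},1/(16h)\}$. Give group $g$ the type $(m(g),\delta_0x_g^{-\alpha_g})$, where $m(g)$ is the largest power of two not exceeding $x_g^{1-\alpha_g}$. These laws belong to $\mathcal P_\beta$, since $(2m(g))^{2\beta_g}\delta_0x_g^{-\alpha_g}\le4^{\beta_g}\delta_0\le1$.

Given the past, a draw from source $k$ has group $g$ with probability $Q_{kg}$. The prior-average counts therefore satisfy $\mathbb E\nu_g\le N_g$ for all $g$ and some $N\in\mathcal N$. Apply (7) with $H=hx_g$, then Markov's inequality and (16). The prior-average risk is at least
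$$\delta_0\sum_g\pi_gx_g^{-\alpha_g}\Big(1-\frac{N_g}{hx_g}-4h\delta_0\Big)\ge\frac{\delta_0}2\mathfrak M_n .\qquad∎$$

### D.2 Auxiliary lemma

From now on $\eta=1/10$, so $C$ is absolute.

**Lemma D.1 (Stability).** *Let $\theta$ be a coefficient array with $\|\theta_g\|\le1$, and let $\mathfrak R_n$ and $\Psi_n$ be its benchmarks. Suppose the data satisfy (2) with another mean $\theta'$, and put $\delta=\|\theta'-\theta\|_\pi$. For $0<\epsilon\le1/2$, run Algorithm 2 with $n_1=\lceil n/\epsilon\rceil$. Its output coefficients $\theta^{\rm out}$ satisfy*
$$\big(\mathbb E\|\theta^{\rm out}-\theta\|_\pi^2\big)^{1/2}\le(1+C\sqrt\epsilon)\,\delta+C\sqrt{\Psi_n/\epsilon}.$$

*Proof.* Let $E$ and $E'$ be the energies of $\theta$ and $\theta'$, and let $N^\star$ be optimal for $F_E$. Put $\mathcal W=\{(g,j):N_g^\star E_{gj}\ge m_j\}$, and let $c^\circ$ be its indicator. A subscript $\mathcal W$ denotes restriction to these blocks. With $D=D(N^\star,c^\circ)$, formula (4) and Lemma C.1 give
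$$\|\theta_{\mathcal W^c}\|_\pi^2+D=\sum_{g,j}\pi_g\min\{E_{gj},m_j/N_g^\star\}\le2\min F_E\le C\mathfrak R_n. \tag{17}$$
Consequently
$$F':=F_{E'}(N^\star,c^\circ)=\|\theta'_{\mathcal W^c}\|_\pi^2+D\le C(\delta^2+\mathfrak R_n).$$
Lemma C.4, applied to the data, gives $\overline V\le C\mathfrak R_n^0+2F'/L_1$.

Let $\widehat v=\sum_{g,j}\pi_g\widehat c_{gj}^{\,2}m_j/\widehat N_g$. Since $\widehat v\le F_{\widehat E}(\widehat N,\widehat c)\le F_{\widehat E}(N^\star,c^\circ)$, inequality (13) yields
$$\mathbb E\widehat v\le C(\delta^2+\mathfrak R_n). \tag{18}$$

Now compare the chosen plan with the plan that has allocation $(1-\epsilon)\widehat N+\epsilon N^\star$, weights one on $\mathcal W$, and weights $\widehat c$ elsewhere. Optimality for $F_{\widehat E}$ gives
$$\sum_{(g,j)\in\mathcal W}\pi_g(1-\widehat c_{gj})^2\widehat E_{gj}\le2\epsilon\widehat v+D/\epsilon .$$
We have $(1-\eta)E'\le\widehat E+\Delta$, with $\Delta$ defined from $E'$. Apply (14) to $(N^\star,c^\circ)$, and note that
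$$\sqrt{L_2D\overline V}\le C\big(\Psi_n+\sqrt{DF'}\big)\le C(\Psi_n+\epsilon F'+D/\epsilon).$$
It follows that
$$\mathbb E\big\|((1-\widehat c)\theta')_{\mathcal W}\big\|_\pi^2\le C\epsilon\delta^2+C\Psi_n/\epsilon. \tag{19}$$

Given the pilots, the output has mean $\widehat c\,\theta'$ and total variance at most $\epsilon\widehat v$. Moreover,
$$\widehat c\,\theta'-\theta=\begin{cases}(\theta'-\theta)-(1-\widehat c)\theta'&\text{on }\mathcal W,\\ \widehat c\,(\theta'-\theta)-(1-\widehat c)\theta&\text{on }\mathcal W^c.\end{cases}$$
The first terms of the two lines together have norm at most $\delta$. Minkowski's inequality and (17)–(19) finish the proof. ∎

### D.3 Proof of Theorem 5

Assumption 2 implies $|f_g|\le1$. Given a current estimate $h=(h_g)$ with $|h_g|\le1$, replace $z$ by
$$z_i=\frac13\Big\{\langle h_g,\varphi_{gi}\rangle_{L^2(\mu_g)}+\frac1\kappa\big(Y-h_g(X)\big)\varphi_{gi}(X)\Big\}.$$
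Since $\mathbb E[(Y-h_g(X))^2\mid X,g]\le4$ and $p_g\le\kappa$, these variables satisfy (2). Their means are the coefficients of $f'/3$, where
$$f_g'=h_g+\frac{p_g}\kappa(f_g-h_g),\qquad |f_g'-f_g|\le(1-\kappa^{-2})|h_g-f_g| .$$

A *stage with parameter $n'$* runs the procedure of Lemma D.1 on these variables, using new draws and $n'$ in place of $n$. It multiplies the output by three and clips it to $[-1,1]$, giving $h^+$. A stage uses three rounds and at most $3n'/\epsilon$ draws.

Apply Lemma D.1 with $\theta$ the coefficients of $f/3$, whose benchmarks are no larger than those of $f$. Choose $\epsilon$ and $\lambda\in[1/2,1)$, depending only on $\kappa$, such that $(1+C\sqrt\epsilon)(1-\kappa^{-2})\le\lambda$. Clipping does not increase the error. Conditioning on $h$ and using Minkowski's inequality, we obtain
$$\big(\mathbb E\|h^+-f\|_\pi^2\big)^{1/2}\le\lambda\big(\mathbb E\|h-f\|_\pi^2\big)^{1/2}+C_\kappa\sqrt{\Psi_{n'}}. \tag{20}$$

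Put $c_\kappa=\epsilon(1-\lambda)/3$ and $n_{(l)}=\lfloor c_\kappa\lambda^ln\rfloor$. Let $S$ be the number of integers $l\ge0$ with $n_{(l)}\ge1$. Start from $h=0$ and run stages with parameters $n_{(S-1)},\dots,n_{(0)}$, in this order. They use at most $n$ draws and $3S=O_\kappa(1+\log n)$ rounds.

By (3), $\Psi_{n_{(l)}}\le C_\kappa\lambda^{-l}\Psi_n$. Also $\lambda^S<1/(c_\kappa n)$ and $n^{-2}\le2/(1+n)\le2\mathfrak R_n^0$. Iterating (20) therefore gives
$$\mathcal E_P(\widehat f)^{1/2}\le\lambda^S+C_\kappa\sqrt{\Psi_n}\sum_{l\ge0}\lambda^{l/2}\le C_\kappa\sqrt{\Psi_n}.\qquad∎$$
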